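\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,parskip,a4wide}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathbf X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\toD}{\overset{\mathcal D}{\longrightarrow}}

\title{Moments, dimension and the exact rate of normal approximation for Sample Average Approximation under a CVaR constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lelong, Maume-Deschamps and Thevenot obtained a central limit theorem for the optimal value of the Sample Average Approximation (SAA) of a CVaR-constrained portfolio problem, with a fixed number $d$ of square integrable returns. We determine how many moments and how many scenarios $N$ this theorem needs, and its exact worst-case rate. Under quadratic growth, moments of order $4/3$ suffice for a fixed problem, a variance being needed only at the optimal portfolio. With two moments, and three at the optimum, the Berry--Esseen rate is $d/\sqrt N$. With $q>2$ moments, the fluctuations around the median remain Gaussian for $d=o(N^{1-1/q})$. We treat every moment order $q>1$ and every growth order $\kappa\ge2$, and show that all the exponents are sharp. Neither a density nor a differentiable loss is required.
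\end{abstract}

\section{Introduction}

A (re)insurer chooses its exposure to each business line subject to a limit on the capital at risk, often measured by the Conditional Value-at-Risk (CVaR). The choice is made on simulated scenarios, so the computed optimum carries a sampling error. Two features of the business make this error hard to assess: the lines are numerous, and some of them have very heavy tails.

Let $\X\in\R^d$ be the integrable vector of returns, $\Gamma\subset\R_+^d$ a box of admissible exposures, and $C_\alpha(\gamma)$ the CVaR of $-\gamma^T\X$ at a fixed level $\alpha\in(0,1)$. Given a loss $L_0$ and a capital limit $K$, the problem is
\begin{equation}\label{eq:P}
v^*=\min_{\gamma\in\Gamma}\ \E L_0(\gamma,C_\alpha(\gamma),\X)\quad\text{s.t.}\quad C_\alpha(\gamma)\le K.
\end{equation}
Let $v_N$ be the value of its \emph{Sample Average Approximation} on $N$ scenarios. Lelong, Maume-Deschamps and Thevenot \cite[Theorem 3.18]{LMT} obtain
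\begin{equation}\label{eq:clt}
\sqrt N\,(v_N-v^*)\toD\mathcal N(0,\sigma^2)
\end{equation}
for a fixed problem in which $\X$, the loss and its Lipschitz constant are square integrable. They deduce it from a general theorem in \cite[Theorem 5.11]{SDR}.

Such limit theorems have been extended to other risk measures and to discontinuous losses \cite{GKS,Kra,NWG}. These results rest on a weak limit for the whole empirical objective of a fixed problem, and do not bound the distance to the normal law. Finite-sample deviation bounds are given in \cite{GJN,OT}, but they do not identify the law of the error. For the minimizers rather than the value, there are Berry--Esseen bounds for smooth losses \cite{SZ}, and normal limits in growing dimension for nonsmooth losses with sub-Gaussian covariates \cite{CFTZ}. Yang and Yuan \cite{YY} show how local geometry and rare events govern the regret of SAA in fixed dimension. The condition $d^2/N\to0$ is familiar from likelihood theory \cite{Por}, and the effect of dimension on CVaR optimization has been computed by the replica method \cite{CKP}.

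We give an exact trade-off between moments and dimension for \eqref{eq:clt}. Suppose that the increments of the loss and of the constraint have $q$ moments in each direction, and that the objective grows quadratically away from its minimizer on the feasible set. Under the assumptions stated below, the results are as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
& limit \eqref{eq:clt} & Kolmogorov distance & same limit around the median\\ \hline
$4/3<q\le2$ & $d=o(N^{3/2-2/q})$ & $d^{q/2}N^{1-3q/4}$ & $d=o(N^{3/2-2/q})$\\
$q\ge2$ & $d=o(N^{1/2})$ & $dN^{-1/2}$ & $d=o(N^{1-1/q})$
\end{tabular}
\end{center}
Every entry is sharp over the class of problems considered. For a fixed problem, $q=4/3$ is enough and no smaller order is. Thus \eqref{eq:clt} can hold when the empirical objective satisfies no functional central limit theorem. The growth condition is not assumed in \cite{LMT}, but we allow any order of growth, and the result of \cite{LMT} is recovered as the limiting case (Remark \ref{rem:source}).

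Section \ref{sec:setting} sets out the problem and the assumptions. Section \ref{sec:main} proves the normal limit (Theorem \ref{th:clt}), its rate (Theorem \ref{th:BE}) and the limit around the median (Theorem \ref{th:median}). Section \ref{sec:cases} studies Gaussian returns, then a heavy-tailed family which gives the matching lower bounds (Theorem \ref{th:sharp}). Two proofs are postponed to the appendix.

\section{Optimization with CVaR constraint}\label{sec:setting}

\subsection{An equivalent setting}

Write $u=(\gamma,\zeta)$ and $\U=\Gamma\times[\zeta^{low},\zeta^{up}]$, where the interval contains the Value-at-Risk of every portfolio in $\Gamma$. Put
\[
G(u,x)=\zeta+(1-\alpha)^{-1}(-\gamma^Tx-\zeta)^+,\qquad g(u)=\E G(u,\X).
\]
Then $C_\alpha(\gamma)=\min_\zeta g(\gamma,\zeta)$ by \cite{RU}. Following \cite{LMT}, we study \eqref{eq:P} in the form
\begin{equation}\label{eq:Peq}
v^*=v(K),\qquad v(k)=\min\{\ell(u):u\in\U,\ g(u)\le k\},\qquad \ell(u)=\E L(u,\X).
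\end{equation}
As in that paper, $L(\cdot,x)$ is convex and continuous, and $\E\sup_\U|L(u,\X)|<\infty$. Hence $\ell$ and $g$ are convex and continuous, and the efficient frontier $v$ is convex.

We denote by $|\cdot|$ any Euclidean norm on $\R^{d+1}$, for instance $|u|^2=\gamma^T\Sigma\gamma+\zeta^2$ with $\Sigma$ a dispersion matrix of $\X$. Matrices are written in orthonormal coordinates for this norm.

\subsection{Sample Average Approximation}

Let $\X^{(1)},\dots,\X^{(N)}$, $N\ge2$, be independent copies of $\X$. Let $\ell_N$ and $g_N$ be the sample averages of $L$ and $G$, and
\[
v_N=\min\{\ell_N(u):u\in\U,\ g_N(u)\le K\},\qquad \min\emptyset=+\infty .
\]
\emph{The whole problem, including $d$, may depend on $N$.} Only the following are fixed: numbers $q>1$, $\kappa\ge2$, $M\ge1$, and a nondecreasing function $\chi$ with $\chi(0+)=0$. The letters $c,C$ denote positive constants which depend on these alone. We write w.h.p.\ for ``with probability tending to one''.

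Let $u^*$ solve \eqref{eq:Peq}, and put $\U_r=\{u\in\U:|u-u^*|\le r\}$. Our assumptions are the following.
\begin{itemize}
\item[(H1)] There are positive semidefinite matrices $A(x)$, measurable in $x$, such that the seminorms $|h|_x=(h^TA(x)h)^{1/2}$ satisfy $\E|h|_\X^q\le M^q|h|^q$ for all $h$, and
\[
|H(u,x)-H(u',x)|\le|u-u'|_x\qquad\text{for }u,u'\in\U_1,\ H\in\{L,G\}.
\]
\item[(H2)] $g(u^*)=K$, and $\ell(u)-v^*\ge M^{-1}\min(|u-u^*|,1)^\kappa$ for all $u\in\U$ with $g(u)\le K$.
\item[(H3)] There is $\lambda^*\in[0,M]$ with $|v(K+t)-v^*+\lambda^*t|\le|t|\,\chi(|t|)$ for $|t|\le1/M$.
\end{itemize}

\begin{remark}
Assumptions (P6) and (P8) of \cite{LMT} give (H1) with $q=2$ and $A(x)$ a multiple of the identity. For $L=-\gamma^Tx$, possibly plus a multiple of $G$, one can take $|(\gamma,\zeta)|_x$ proportional to $|\gamma^Tx+\zeta|$. Then (H1) involves only one-dimensional projections of $\X$, so $M$ need not grow with $d$.

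For a fixed problem, (H3) says that $v$ is differentiable at $K$, that is, the multiplier is unique. This holds for all but countably many strictly feasible $K$. The proof in \cite{LMT} also needs it and sets the other case aside. In that case the limit in \cite[Theorem 5.11]{SDR} is a maximum of Gaussian variables.
\end{remark}

The exponents in our results are
\[
p=\min(q,2),\qquad \kappa'=\frac\kappa{\kappa-1},\qquad \nu=\min(q,\kappa'),\qquad
a=1+\frac1\kappa-\frac2p,\qquad b=1-\frac2{q\kappa'} .
\]
Note that $1<\nu\le p\le2$. We also use two scales,
\begin{equation}\label{eq:scales}
\varepsilon=\sqrt d\,N^{1/p-1},\qquad y_*=N^{-1/(2\kappa')},\qquad\text{for which}\quad(\varepsilon/y_*)^2=d/N^a .
\end{equation}
Finally, let $F(x)=L(u^*,x)+\lambda^*(G(u^*,x)-K)$, $\sigma^2=\Var F(\X)$, and
\[
W=\frac1N\sum_{j=1}^NF(\X^{(j)})-v^*,\qquad R=v_N-v^*-W .
\]
Since $W$ is an average of centered independent variables, the task is to control $R$.

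\section{Main results}\label{sec:main}

\subsection{Linearization of the SAA value}

For $J\subset\{1,\dots,N\}$ and $H\in\{L,G\}$, put $\Delta_J^H(u)=N^{-1}\sum_{j\in J}\big(H(u,\X^{(j)})-\E H(u,\X)\big)$, and
\[
\eta_J=\Delta^G_J(u^*),\qquad
\omega_J(r)=\sum_{H\in\{L,G\}}\sup_{u\in\U_r}|\Delta_J^H(u)-\Delta_J^H(u^*)|,\qquad
V=\frac1N\Big(\sum_{j=1}^N\tr A(\X^{(j)})\Big)^{1/2}.
\]
We omit $J$ when it is the whole sample. Thus $W=\Delta^L(u^*)+\lambda^*\eta$. The first lemma, proved in the appendix, controls every radius by the same variable $V$. This will let us sum over radii without losing a logarithm.

\begin{lemma}\label{lem:max}
Under (H1), for all $J$, $r\in(0,1]$ and $y>0$,
\[
\PP(\omega_J(r)>ry)\le C\,\E\min\{V/y,(V/y)^3\},\qquad\text{and}\qquad\E V^p\le C\varepsilon^p .
\]
If the problem does not depend on $N$ and $q<2$, then $\E V=o(N^{1/q-1})$.
\end{lemma}

The next lemma is deterministic. Localization by convexity is classical; see \cite{OT} for its use with stochastic constraints.

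\begin{lemma}\label{lem:det}
Assume $g(u^*)=K$ and (H3). Let $r\in(0,1]$, $\omega=\omega(r)$, $s=|\eta|+\omega$ and
\[
e=2(1+\lambda^*)\omega+s\chi(s).
\]
Suppose that $s\le1/M$ and that, for all $u\in\U$ and $|t|\le s$,
\begin{equation}\label{eq:star}
g(u)\le K+t\quad\text{and}\quad\ell(u)\le v^*-\lambda^*t+e\qquad\Longrightarrow\qquad|u-u^*|<r .
\end{equation}
Then the SAA problem is feasible, its solutions lie in $\U_r$, and $|R|\le e$.
\end{lemma}

\begin{proof}
Put $t_\pm=-\eta\pm\omega$, and let $\bar u$ attain $v(K+t_-)$. By (H3), $\ell(\bar u)\le v^*-\lambda^*t_-+s\chi(s)$, so $|\bar u-u^*|<r$ by \eqref{eq:star}. Hence $g_N(\bar u)\le g(\bar u)+\eta+\omega\le K$, and
\[
v_N\le\ell_N(\bar u)\le\ell(\bar u)+\Delta^L(u^*)+\omega\le v^*+W+e .
\]
The convex set $\mathcal C=\{u\in\U:g_N(u)\le K,\ \ell_N(u)\le\ell_N(\bar u)\}$ contains $\bar u$ and all SAA solutions. If $u\in\mathcal C\cap\U_r$, then
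\[
g(u)\le K+t_+,\qquad\ell(u)\le\ell(\bar u)+2\omega\le v^*-\lambda^*t_++e,
\]
so $|u-u^*|<r$. Therefore $\mathcal C$ meets the open ball of radius $r$ but not its boundary, and $\mathcal C\subset\U_r$.

Since $v$ is convex with $v'(K)=-\lambda^*$, an SAA solution $u$ satisfies $\ell(u)\ge v(K+t_+)\ge v^*-\lambda^*t_+$. It follows that $v_N\ge\ell(u)+\Delta^L(u^*)-\omega\ge v^*+W-(1+\lambda^*)\omega$.
\end{proof}

\begin{prp}\label{prp:loc}
Under (H2) and (H3), there is $c_0>0$ such that the conclusions of Lemma \ref{lem:det} hold whenever $r\in(0,1]$ and $|\eta|+\omega(r)\le c_0r^\kappa$.
\end{prp}

\begin{proof}
We first show that, for $0\le s\le c$ and $u\in\U$,
\begin{equation}\label{eq:stab}
g(u)\le K+s\quad\text{and}\quad\ell(u)\le v^*+3(M+1)s\qquad\Longrightarrow\qquad|u-u^*|\le Cs^{1/\kappa}.
\end{equation}
Fix $t_0>0$ with $\chi(t_0)\le1$ and $(M+1)t_0<1/M$, and let $\bar u$ attain $v(K-t_0)$. Then $\ell(\bar u)-v^*\le(M+1)t_0$, so $|\bar u-u^*|<1$ by (H2). The point $w=(t_0u+s\bar u)/(t_0+s)$ satisfies $g(w)\le K$ and $\ell(w)-v^*\le4(M+1)s$. For small $s\le t_0$, (H2) gives $|w-u^*|\le Cs^{1/\kappa}$. Since $|u-u^*|\le2|w-u^*|+s/t_0$, this proves \eqref{eq:stab}.

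Now take $s=|\eta|+\omega(r)$. If $s\le t_0$, then $\lambda^*s+e\le3(M+1)s$. So \eqref{eq:stab} implies \eqref{eq:star} when $c_0$ is small.
\end{proof}

\subsection{Convergence to the normal law}

We add an assumption which concerns the optimal portfolio only.
\begin{itemize}
\item[(H4)] The variables $(L(u^*,\X)-v^*)^2$ and $(G(u^*,\X)-K)^2$ have expectation at most $M$ and are uniformly integrable in $N$, and $\sigma^2\to\sigma_\infty^2$.
\end{itemize}
For a fixed problem with the linear loss, (H4) asks that $\gamma^{*T}\X$ have a variance. Lines of infinite variance are allowed if the optimal portfolio avoids or hedges them. By Lindeberg's theorem, (H4) gives $\sqrt N\,W\toD\mathcal N(0,\sigma_\infty^2)$.

\begin{thm}\label{th:clt}
Assume (H1) to (H4). If $d=o(N^a)$, then
\[
\sqrt N\,(v_N-v^*)\toD\mathcal N(0,\sigma_\infty^2).
\]
If the problem does not depend on $N$, it suffices that $a\ge0$, that is, $q\ge2\kappa/(\kappa+1)$.
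\end{thm}

\begin{proof}
In both cases, Lemma \ref{lem:max} and \eqref{eq:scales} give $\E V=o(y_*)$. Fix $B>0$ and let $r^\kappa=B/\sqrt N$. As $1/\kappa+1/\kappa'=1$, the same lemma gives $\omega(r)=o_\PP(ry_*)=o_\PP(N^{-1/2})$. Also $\E\eta^2\le M/N$. So Proposition \ref{prp:loc} applies with probability at least $1-C/B^2-o(1)$. On this event $|R|\le e$, and $e=o_\PP(N^{-1/2})$ because $\chi(0+)=0$. Letting $B\to\infty$ shows that $\sqrt N\,R\to0$ in probability.
\end{proof}

\begin{remark}\label{rem:source}
Consider a fixed problem with $q=2$, and replace the growth inequality in (H2) by uniqueness of $u^*$. This is the limiting case $\kappa=\infty$. For fixed $r$, compactness shows that \eqref{eq:star} holds once $s$ is small, hence w.h.p. Lemmas \ref{lem:max} and \ref{lem:det} then give $\limsup_N\PP(\sqrt N|R|>y)\le Cr\sqrt d/y$. Letting $r\to0$ recovers \cite[Theorem 3.18]{LMT} in the case of a unique multiplier, which is the case proved there.
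\end{remark}

\subsection{Convergence rate}

For a finite-sample bound we use quantitative forms of (H3) and (H4).
\begin{itemize}
\item[(H5)] There is $\lambda^*\in[0,M]$ such that, for each $|t|\le1/M$, some $u_t\in\U$ satisfies
\[
|u_t-u^*|\le M|t|,\qquad g(u_t)\le K+t,\qquad\ell(u_t)\le v^*-\lambda^*t+Mt^2 .
\]
\item[(H6)] $\E|L(u^*,\X)-v^*|^3\le M$, $\E|G(u^*,\X)-K|^3\le M$ and $\sigma\ge1/M$.
\end{itemize}

\begin{remark}\label{rem:scale}
Since $v(K+t)\ge2v^*-v(K-t)$, (H5) implies (H3) with $\chi(t)=Mt$. For a positively homogeneous loss and $K>0$, (H5) holds as soon as the bounds allow $u^*$ to be rescaled slightly in both directions: take $u_t=(1+t/K)u^*$ and $\lambda^*=-v^*/K$.
\end{remark}

\begin{lemma}\label{lem:fine}
Assume (H2) and (H5). For $y\in(0,1]$, put $r=y^{1/(\kappa-1)}$ and $S_J(y)=|\eta_J|+\omega_J(r)/r$. There is $c_1>0$ such that $S(y)\le c_1y$ implies $|R|\le y^{\kappa'}$.
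\end{lemma}

\begin{proof}
We have $ry=r^\kappa=y^{\kappa'}$, $y\le r$ and $y^2\le r^\kappa$. In the notation of Lemma \ref{lem:det}, this gives $s\le c_1y$ and $e+Ms^2\le Cc_1r^\kappa$. Let $u,t$ satisfy the left side of \eqref{eq:star}, and put $w=(u+u_{-t})/2$. Then $g(w)\le K$ and $\ell(w)-v^*\le(e+Mt^2)/2$. For small $c_1$, (H2) yields
\[
|u-u^*|\le2|w-u^*|+M|t|\le Cc_1^{1/\kappa}r<r .
\]
So Lemma \ref{lem:det} applies, and $|R|\le e\le r^\kappa$.
\end{proof}

Let $\Phi$ be the standard normal distribution function.

\begin{thm}\label{th:BE}
Assume (H1), (H2), (H5) and (H6). For all $N\ge2$ and $d\ge1$,
\[
\sup_{z\in\R}\Big|\PP\Big(\frac{\sqrt N\,(v_N-v^*)}\sigma\le z\Big)-\Phi(z)\Big|\le C\Big(\frac d{N^a}\Big)^{\nu/2},
\]
where $C$ depends only on $q$, $\kappa$ and $M$. For $q=\kappa=2$ the bound is $Cd/\sqrt N$.
\end{thm}

As in the approach of Chen and Shao \cite{CS} to nonlinear statistics, we bound the probability that $W$ falls in an interval of random length $|R|$. Here a large remainder must be caused by one half of the sample, and the other half keeps $W$ from concentrating.

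\begin{proof}
Put $\theta(y)=(y/y_*)^\nu$, so that $\min(1,\sqrt N\,y^{\kappa'})\le\theta(y)$. Split the indices into two sets $J_1,J_2$, each of size at least $N/3$. Condition on the scenarios in $J_i$ and apply the classical Berry--Esseen theorem to the others. For $z\in\R$ and $N^{-1/2}\le y\le1$, we have $y^{\kappa'}\ge1/N$, and so
\begin{equation}\label{eq:anti}
\PP\big(|W-z|\le y^{\kappa'}\bigm|\X^{(j)},\,j\in J_i\big)\le\min\big(1,\ C\sqrt N\,y^{\kappa'}+C/\sqrt N\big)\le C\theta(y).
\end{equation}

Let $y_k=2^kN^{-1/2}$ for $0\le k\le m$, where $1/2<y_m\le1$. Define
\[
E_{k,i}=\{S_{J_i}(y_k)>c_1y_k/2\},\qquad E_k=E_{k,1}\cup E_{k,2}.
\]
Since $S\le S_{J_1}+S_{J_2}$, Lemma \ref{lem:fine} gives $|R|\le y_k^{\kappa'}$ outside $E_k$. If exactly one of the events $\{W+R\le z\}$ and $\{W\le z\}$ occurs, then $|W-z|\le|R|$. Considering the first $k$ for which $E_k$ fails, we get
\begin{align*}
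|\PP(W+R\le z)-\PP(W\le z)|
&\le\PP(|W-z|\le y_0^{\kappa'})+\sum_{k<m}\PP\big(E_k,\ |W-z|\le y_{k+1}^{\kappa'}\big)+\PP(E_m)\\
&\le C\theta(y_0)+C\sum_{k\le m}\theta(y_k)\big(\PP(E_{k,1})+\PP(E_{k,2})\big).
\end{align*}
The second line uses \eqref{eq:anti}, the fact that $E_{k,i}$ depends only on the scenarios in $J_i$, and $\theta(y_m)\ge1/4$.

By (H6) and the Marcinkiewicz--Zygmund inequality, $\E|\eta_{J_i}|^3\le CN^{-3/2}$. With Lemma \ref{lem:max}, this gives
\[
\PP(E_{k,i})\le C8^{-k}+C\,\E\min\{V/y_k,(V/y_k)^3\}.
\]
Because $1<\nu<3$, we have $\sum_ky_k^\nu8^{-k}\le Cy_0^\nu$ and, for every value of $V$,
\[
\sum_ky_k^\nu\min\{V/y_k,(V/y_k)^3\}\le V\sum_{y_k\le V}y_k^{\nu-1}+V^3\sum_{y_k>V}y_k^{\nu-3}\le CV^\nu .
\]
As $\nu\le p$ and $y_0\le\varepsilon$, the distribution functions of $W+R$ and $W$ differ by at most
\[
Cy_*^{-\nu}(y_0^\nu+\E V^\nu)\le C\theta(\varepsilon)=C(d/N^a)^{\nu/2}.
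\]
Finally, the distribution function of $\sqrt N\,W/\sigma$ is within $C/\sqrt N\le C\theta(y_0)$ of $\Phi$.
\end{proof}

\subsection{Fluctuations in higher dimension}

For $q>2$ we have $b>a$. Between the two thresholds the limit \eqref{eq:clt} may fail, but only through a deterministic shift. To prove this we apply the Efron--Stein inequality to the remainder, an idea used by del Barrio and Loubes \cite{dBL} for transportation costs. We need the following matrix Chernoff bound.

\begin{thm}[Theorem 5.1.1 in \cite{Tro}]\label{th:tropp}
Let $B$ be a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $\beta$. For every $t>0$,
\[
\E\lambda_{\max}(B)\le t^{-1}\big((e^t-1)\lambda_{\max}(\E B)+\beta\log m\big).
\]
\end{thm}

\begin{thm}\label{th:median}
Assume (H1) to (H4), and one of the following:
\begin{itemize}
\item[(i)] $q>2$ and $d=o(N^b)$;
\item[(ii)] $q\ge2$, $d=o(N)$ and $\E\lambda_{\max}\big(N^{-1}\sum_jA(\X^{(j)})\big)\le M$.
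\end{itemize}
Then, for any median $\operatorname{med}(v_N)$ of $v_N$,
\[
\sqrt N\,\big(v_N-\operatorname{med}(v_N)\big)\toD\mathcal N(0,\sigma_\infty^2).
\]
\end{thm}

\begin{proof}
\emph{Step 1: truncation.} In case (i), put $\tau=N^{2/(\kappa q)}$ and $\mathcal T=\{x:\tr A(x)\le N\tau\}$. Note that $N^b=N\tau^{1-\kappa}=N^{1-2/q}\tau$. By \eqref{eq:trace} in the appendix,
\[
N\,\PP(\X\notin\mathcal T)\le CN\big(d/(N\tau)\big)^{q/2}=C(d/N^b)^{q/2}\to0 .
\]
Apply Theorem \ref{th:tropp} with $t=\log\tau$. Since $\lambda_{\max}(\E A(\X))\le M^2$, and $\log(d+1)\le C\log\tau$ for large $N$, we obtain
\begin{equation}\label{eq:eig}
\E\lambda_{\max}\Big(\frac1N\sum_jA(\X^{(j)})\mathbf 1_{\mathcal T}(\X^{(j)})\Big)\le C\tau .
\end{equation}
In case (ii), put $\tau=1$ and $\mathcal T=\R^d$. In both cases \eqref{eq:eig} holds, all scenarios lie in $\mathcal T$ w.h.p., $d/N=o(\tau^{1-\kappa})$, and $\tau^\kappa=o(N)$.

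\emph{Step 2: location of a saddle point.} Fix $\delta\in(0,1]$ and put $r=\delta/\sqrt\tau$. Then $\eta=o_\PP(r^\kappa)$ and $\omega(r)=O_\PP(r\sqrt{d/N})=o_\PP(r^\kappa)$. By Proposition \ref{prp:loc}, the SAA solutions lie in $\U_r$ w.h.p., and $R=o_\PP(1)$.

Let $u^\pm$ attain $v(K\pm t)$. By \eqref{eq:stab}, we can fix $t>0$, independent of $N$, so small that $u^\pm\in\U_1$ and $\chi(t)\le\delta/2$. With $\rho=|\eta|+\omega(1)=o_\PP(1)$, we have $g_N(u^\pm)\le K\pm t+\rho$. So Slater's condition holds w.h.p., and there is a multiplier $\lambda_N\ge0$ with $v_N\le\ell_N(u)+\lambda_N(g_N(u)-K)$ on $\U$. Taking $u=u^\pm$ gives
\[
\pm\lambda^*t\le\lambda_N(\pm t+\rho)+t\delta/2+o_\PP(1).
\]
Hence $\lambda_N\in I:=[\lambda^*-\delta,\lambda^*+\delta]\cap\R_+$ w.h.p.

\emph{Step 3: variance of a localized remainder.} Define
\[
D(u,\lambda,x)=\big(L(u,x)+\lambda(G(u,x)-K)-F(x)\big)\mathbf 1_{\mathcal T}(x),\qquad
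\tilde R=\min_{u\in\U_r}\max_{\lambda\in I}\frac1N\sum_jD(u,\lambda,\X^{(j)}).
\]
W.h.p.\ no scenario is truncated and $\U_r\times I$ contains a saddle point of the empirical Lagrangian. On that event $\tilde R=R$. On $\U_r\times I$,
\[
|D(u,\lambda,x)|\le\bar D(u,x):=(M+2)|u-u^*|_x\mathbf 1_{\mathcal T}(x)+\delta|G(u^*,x)-K| .
\]
Let $\hat u$ be a measurable minimizer in the definition of $\tilde R$. Let $\tilde R_j$ be obtained by replacing $\X^{(j)}$ with an independent copy $\X'$. Using $\hat u$ in the modified problem gives
\[
\tilde R_j-\tilde R\le N^{-1}\big(\bar D(\hat u,\X^{(j)})+\bar D(\hat u,\X')\big).
\]
The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that $\Var\tilde R\le\sum_j\E((\tilde R_j-\tilde R)^+)^2$. We bound the terms in $\X^{(j)}$ by \eqref{eq:eig}, and those in $\X'$ by (H1) and the independence of $\X'$ and $\hat u$. Together with (H4), this yields
\[
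N\Var\tilde R\le C(r^2\tau+r^2+\delta^2)\le C\delta^2 .
\]

\emph{Step 4: conclusion.} For $y>0$, we now have $\limsup_N\PP(\sqrt N|R-\E\tilde R|>y)\le C\delta^2/y^2$. When this bound is below $1/2$, it forces $\sqrt N|\operatorname{med}(R)-\E\tilde R|\le y$ for large $N$. Letting $\delta\to0$ gives $\sqrt N(R-\operatorname{med}(R))\to0$ in probability. So $\sqrt N(v_N-v^*-\operatorname{med}(R))\toD\mathcal N(0,\sigma_\infty^2)$. The medians of these variables tend to $0$, which proves the theorem.
\end{proof}

\section{Study of two cases}\label{sec:cases}

\subsection{Gaussian case}

We first check the assumptions for the linear loss with elliptical returns, which include Gaussian and Student returns. The proof is in the appendix.

\begin{prp}\label{prp:ell}
Let $L=-\gamma^Tx$ and $\X=\mu+\Sigma^{1/2}\mathbf Y$, with $\Sigma$ positive definite. Suppose that all projections of $\mathbf Y$ on unit vectors have the law of a variable $Y$ with a positive continuous density and $\E|Y|^q<\infty$. Use the norm $|u|^2=\gamma^T\Sigma\gamma+\zeta^2$. Let $\lambda^*$ be a multiplier of the capital constraint, and suppose that $\mu^T\Sigma^{-1}\mu\le B$ and that $K$, $\lambda^*$ and $\gamma^{*T}\Sigma\gamma^*$ lie in $[1/B,B]$.

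Then (H1) and (H2) hold with $\kappa=2$, and $M$ depends only on $B$, $q$, $\alpha$ and the law of $Y$. The same is true of (H5) if $(1+s)u^*\in\U$ for $|s|\le1/B$.
\end{prp}

For Gaussian returns the eigenvalue condition in Theorem \ref{th:median}(ii) also holds, since an $N\times d$ standard Gaussian matrix has expected squared operator norm at most $C(N+d)$. The fluctuations are then normal for all $d=o(N)$. The next result shows that the centering at $v^*$ breaks down much earlier. In particular, a normal histogram of repeated SAA runs does not justify a confidence interval for $v^*$.

\begin{prp}\label{prp:gauss}
Let $L=-\gamma^Tx$, $\X\sim\mathcal N(\mathbf e_1,I_d)$ with $d\ge2$, $\alpha=0.99$, $K=1$, $\Gamma=[0,2]^d$ and $[\zeta^{low},\zeta^{up}]\supset[0,2]$. Theorem \ref{th:BE} applies with $q=\kappa=2$ and $M$ independent of $d$, and
\[
\PP(v_N\le v^*)\ge\frac12+c\min\Big(1,\frac d{\sqrt N}\Big)-\frac C{\sqrt N}.
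\]
Hence \eqref{eq:clt} holds in this model if and only if $d=o(\sqrt N)$.
\end{prp}

\begin{proof}
Let $z\approx2.33$ and $T\approx2.67$ be the Value-at-Risk and the CVaR of $\mathcal N(0,1)$. Then $C_\alpha(\gamma)=T|\gamma|-\gamma_1$, so $\gamma^*=\mathbf e_1/(T-1)$ and $\lambda^*=-v^*=1/(T-1)$. Proposition \ref{prp:ell} applies. Also (H6) holds, as $F(\X)$ is not constant and the laws involved do not depend on $d$.

Removing lines can only increase $v_N$, so we may assume $d\le N$. Let $\bar\X$ be the sample mean, $\bar\X^+$ its coordinatewise positive part, and
\[
s=|\bar\X^+|,\qquad w=\bar\X^+/s,\qquad Q=\sum_{i\ge2}(\bar X_i^+)^2,\qquad D=s-\bar X_1,
\]
with $w=\mathbf e_1$ if $s=0$. Put $Y_j=w^T(\X^{(j)}-\bar\X)+\bar X_1-1$. The residuals $\X^{(j)}-\bar\X$ are independent of $\bar\X$, and their joint law is rotation invariant. So the $Y_j$ are independent standard normal variables, independent of $Q$. Their mean is $\bar Y=\bar X_1-1$, and $w^T\X^{(j)}=1+D+Y_j$.

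On the event $\{|\bar Y|\le1/2,\ Q\le1\}$, we have $s\ge1/2$ and $Q/4\le D\le1$. The point $u=(w,\,z-1-D)/((T-1)s)$ then lies in $\U$, and
\[
\ell_N(u)=v^*,\qquad g_N(u)=\frac{T_N-1-D}{(T-1)s},\qquad\text{where }T_N=z+\frac1{N(1-\alpha)}\sum_j(-Y_j-z)^+ .
\]
Since $s=1+\bar Y+D$, this point is feasible as soon as $T_N-T-(T-1)\bar Y\le Q/2$. The left side is an average of centered i.i.d.\ variables with a fixed nondegenerate law, independent of $Q$.

Now $\E Q=(d-1)/(2N)$ and $\Var Q\le Cd/N^2$, so the event above has probability at least $1-C/N$. The Berry--Esseen theorem gives $\PP(v_N\le v^*)\ge\E\Phi(c\sqrt N\,Q)-C/\sqrt N$. We conclude with the Paley--Zygmund bound $\PP(Q\ge\E Q/2)\ge c$.
\end{proof}

\subsection{Heavy-tailed setting}

To show that all the exponents are sharp, we use a convex loss built for the purpose.

\begin{thm}\label{th:sharp}
Fix $q>1$ and $\kappa\ge2$. There are $M$ and $c>0$ for which the following hold, with problems satisfying (H1) to (H6).
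\begin{itemize}
\item[(i)] For every $N\ge2$ and $d\ge3$, there is a problem with
\[
\PP(v_N\le v^*)\ge\tfrac12+c\min(1,d/N^a)^{\nu/2}.
\]
\item[(ii)] If $q>2$, there is a sequence of problems with $d\sim2N^b$ for which $\sqrt N(v_N-m_N)$ has a normal limit for no deterministic sequence $m_N$. If $q\le2$ and $a>0$, the same holds with $d\sim2N^a$.
\item[(iii)] If $q<2\kappa/(\kappa+1)$, there is a fixed problem with $d=3$ for which $\sqrt N(v_N-v^*)$ has a non-normal limit.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Construction.} Take $d=2n+1$, $\alpha=3/4$, $K=1$, $\U=[0,2]^{d+1}$ and the standard norm. Write $\gamma=(\gamma_1,\mathbf 1+h_1,\mathbf 1+h_2)$ with $h_1,h_2\in[-1,1]^n$. For even $d$, give $h_1$, and $Z_1$ below, one more coordinate.

With probability $1/2$ a scenario is \emph{bad}: then $\X=(-1,0,\dots,0)$ and $Z=0$. Otherwise it is \emph{good}, and
\[
Z=(Z_0,Z_1,Z_2)=(Y_0,\ Y_1,\ \beta\pi^{-1/q}Y_2)\in\R\times\R^n\times\R^n .
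\]
Here $(Y_0,Y_1,Y_2)$ is standard normal, and $\beta$ is an independent Bernoulli variable with a parameter $\pi\in(0,1]$ to be chosen. In a good scenario, $\X$ is obtained by applying the bijection $t\mapsto t+\sqrt{1+t^2}$ from $\R$ onto $(0,\infty)$ to each coordinate of $Z$. Thus $Z$ is a function of $\X$, and we may set
\[
L(u,\X)=-\gamma_1+Z_0-h_1^TZ_1-h_2^TZ_2+\psi(h),\qquad\psi(h)=\kappa^{-1}\max(|h_1|,|h_2|)^\kappa .
\]

Returns are positive in good scenarios, so $G(u,\X)=\zeta+4(\gamma_1-\zeta)^+\mathbf 1_{\rm bad}$. Therefore $g(u)=\gamma_1+|\gamma_1-\zeta|$ and $\ell(u)=-\gamma_1+\psi(h)$. The solution is $\gamma_1=\zeta=1$, $h=0$, with $v^*=-1$.

On the feasible set $|\zeta-1|\le2(1-\gamma_1)$, which gives (H2). The points $\gamma_1=\zeta=1+t$, $h=0$ give (H5) with $\lambda^*=1$. We have $L(u^*,\X)=Z_0-1$ and $G(u^*,\X)=1$, so (H4) and (H6) hold with $\sigma^2=1/2$. Finally, (H1) holds with $|\cdot|_x^2$ a constant multiple of $|\cdot|^2$ plus a constant multiple of $(h_1^TZ_1+h_2^TZ_2)^2$. Indeed, $\psi$ is $1$-Lipschitz on the unit ball and $\E|h_i^TZ_i|^q\le C|h_i|^q$. None of the constants depends on $n$ or $\pi$.

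Let $\bar Z_i$ be the sample means and $y=|\bar Z_1|+|\bar Z_2|$. The choice $\gamma_1=\zeta=1$ is always SAA-feasible. Optimizing over $h$ gives
\begin{equation}\label{eq:ex}
v_N-v^*\le\bar Z_0-\min(y,1)^{\kappa'}/\kappa' .
\end{equation}
Equality holds if $y\le1$ and at least a quarter of the scenarios are bad, since then $g_N(u)\ge\gamma_1$.

Let $N_+$ be the number of good scenarios, and $\Pi_N$ the number of those with $\beta=1$. Jointly in law,
\begin{equation}\label{eq:law}
(\bar Z_0,\bar Z_1,\bar Z_2)=N^{-1}\big(\sqrt{N_+}\,Y_0,\ \sqrt{N_+}\,Y_1,\ \pi^{-1/q}\sqrt{\Pi_N}\,Y_2\big),
\end{equation}
with $(Y_0,Y_1,Y_2)$ standard normal and independent of $(N_+,\Pi_N)$.

\emph{Proof of (i).} By \eqref{eq:ex}, \eqref{eq:law} and $N_+\le N$,
\[
\PP(v_N\le v^*)\ge\E\,\Phi\big(\sqrt N\min(y,1)^{\kappa'}/\kappa'\big)\ge\tfrac12+c\,\E\min(1,y/y_*)^{\kappa'} .
\]
Put $\delta=\min(1,d/N^a)$, and recall \eqref{eq:scales}.
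\begin{itemize}
\item If $q\ge2$, take any $\pi$. With probability at least $c$, $|\bar Z_1|^2\ge cd/N\ge c\delta y_*^2$.
\item If $\kappa'\le q<2$, take $\pi=1/N$. With probability at least $c$, we have $\Pi_N\ge1$ and $|\bar Z_2|^2\ge c\varepsilon^2\ge c\delta y_*^2$.
\item If $q<\kappa'$, take $\pi=\delta^{q/2}/N$. With probability at least $c\delta^{q/2}$, we have $\Pi_N\ge1$ and $|\bar Z_2|^2\ge c\varepsilon^2/\delta\ge cy_*^2$.
\end{itemize}
In each case $\E\min(1,y/y_*)^{\kappa'}\ge c\delta^{\nu/2}$.

\emph{Proof of (ii).} Take $\pi=1/N$, with $n=\lceil N^b\rceil$ if $q>2$ and $n=\lceil N^a\rceil$ if $q\le2$. Then $\Pi_N$ converges in law to a Poisson variable $\Pi$ of mean $1/2$. With $x_N=\sqrt{n/(2N)}$, \eqref{eq:law} gives
\[
|\bar Z_1|=x_N+O_\PP(N^{-1/2}),\qquad|\bar Z_2|=\sqrt n\,N^{1/q-1}\big(\sqrt{\Pi_N}+o_\PP(1)\big).
\]
Both tend to $0$ in probability, so equality holds in \eqref{eq:ex} w.h.p. If $q\le2$, we obtain
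\[
\sqrt N(v_N-v^*)\toD Y_0/\sqrt2-\big(2^{-1/2}\mathbf 1_{\{q=2\}}+\sqrt\Pi\big)^{\kappa'}/\kappa' .
\]
If $q>2$, then $y-x_N=o_\PP(x_N)$. We expand $y^{\kappa'}$ to first order at $x_N$ and use $(n/N)^{\kappa'/2}N^{1/q}\to1$. This gives
\[
\sqrt N\big(v_N-v^*+x_N^{\kappa'}/\kappa'\big)\toD Y_0/\sqrt2-2^{(1-\kappa')/2}\sqrt\Pi .
\]
In both limits the two terms are independent, and the second is neither normal nor constant. By Cram\'er's decomposition theorem, the limit is not normal. A change of deterministic centering can only translate a limit law.

\emph{Proof of (iii).} Take $n=1$. In good scenarios, replace $Z_1$ by $0$ and $Z_2$ by a symmetric stable variable of index $q_0=2\kappa/(\kappa+1)$, independent of $Z_0$. Assumption (H1) still holds because $q<q_0$. Since $N^{1/q_0-1}=y_*$, we get $\sqrt N(v_N-v^*)\toD Y_0/\sqrt2-|S|^{\kappa'}/\kappa'$, where $S$ is a nondegenerate stable variable independent of $Y_0$. This limit is not normal.
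\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:max}}

We use Gaussian comparison, as in the vector contraction inequalities of \cite{BM,Mau}. The symmetrization, comparison and concentration inequalities below can be found in \cite{LT}.

Fix $H\in\{L,G\}$ and let $S$ be the corresponding supremum in $\omega_J(r)$. With independent standard normal variables $Y_j$, put
\[
S'=\sup_{u\in\U_r}\Big|\frac1N\sum_{j\in J}Y_j\big(H(u,\X^{(j)})-H(u^*,\X^{(j)})\big)\Big| .
\]
Symmetrization gives $\E f(S)\le\E f(\sqrt{2\pi}\,S')$ for every convex nondecreasing $f\ge0$.

Condition on the scenarios, and let $B=N^{-2}\sum_{j\le N}A(\X^{(j)})$, so that $\tr B=V^2$. By (H1), the increments of the Gaussian process in $S'$ have variance at most $(u-u')^TB(u-u')$. This is the increment variance of $(u-u^*)^TB^{1/2}\mathbf Y$, where $\mathbf Y$ is standard normal in $\R^{d+1}$. The process is symmetric and vanishes at $u^*$, so the Sudakov--Fernique inequality gives $\E_YS'\le2r\,\E_Y|B^{1/2}\mathbf Y|\le2rV$. Its pointwise variances are at most $r^2V^2$, so Gaussian concentration gives $\E_Y(S')^3\le Cr^3V^3$.

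Take $f(s)=(4s/(ry)-1)^+$ and use $(x-1)^+\le\min(x,x^3)$ for $x\ge0$. Then
\[
\PP(S>ry/2)\le\E f(S)\le C\,\E\min\{V/y,(V/y)^3\}.
\]
Adding the bounds for $L$ and $G$ proves the first claim.

For fixed $x$, we have $\E|\mathbf Y|_x^2=\tr A(x)$ and $\E|\mathbf Y|_x^4\le3(\tr A(x))^2$. H\"older's inequality gives $(\tr A(x))^{1/2}\le\sqrt3\,\E|\mathbf Y|_x$. By Jensen's inequality, Fubini's theorem and (H1),
\begin{equation}\label{eq:trace}
\E(\tr A(\X))^{q/2}\le3^{q/2}M^q\,\E|\mathbf Y|^q\le Cd^{q/2}.
\end{equation}
Since $p\le2$, we have $V^p\le N^{-p}\sum_j(\tr A(\X^{(j)}))^{p/2}$, and so $\E V^p\le C\varepsilon^p$.

For a fixed problem with $q<2$, split $\tr A$ at a level $t$. The same computation yields
\[
\E V\le\sqrt{t/N}+N^{1/q-1}\Big(\E\big[(\tr A(\X))^{q/2}\mathbf 1_{\{\tr A(\X)>t\}}\big]\Big)^{1/q}.
\]
Divide by $N^{1/q-1}$, let $N\to\infty$, and then let $t\to\infty$. \qed

\subsection{Proof of Proposition \ref{prp:ell}}

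After a linear change of variables, $\Sigma=I_d$ and $\Gamma$ is a compact convex set. Constants may now depend on $B$, $q$, $\alpha$ and the law of $Y$. Assumption (H1) holds with $|(\gamma,\zeta)|_x=(1-\alpha)^{-1}|\gamma^Tx+\zeta|$.

The function $\varphi(z)=z+(1-\alpha)^{-1}\E(Y-z)^+$ has a positive continuous second derivative. Let $T$ be its minimum, attained at $z_\alpha$. As $Y$ is symmetric and not constant, $T>0$. We have $C_\alpha(\gamma)=T|\gamma|-\mu^T\gamma$ and, for $\gamma\ne0$,
\begin{equation}\label{eq:gap}
g(u)-C_\alpha(\gamma)=|\gamma|\Big(\varphi\Big(\frac{\zeta+\mu^T\gamma}{|\gamma|}\Big)-T\Big).
\end{equation}
The point $\gamma^*$ minimizes $f(\gamma)=-\mu^T\gamma+\lambda^*(C_\alpha(\gamma)-K)$ on $\Gamma$, with minimum $v^*$. Since $\lambda^*>0$, we have $C_\alpha(\gamma^*)=g(u^*)=K$. Put $w=\gamma^*/|\gamma^*|$. First-order optimality gives $f(\gamma)-v^*\ge\lambda^*T(|\gamma|-w^T\gamma)$ on $\Gamma$.

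Let $u$ be feasible, with $e:=\ell(u)-v^*\le1$. Then
\[
e\ge\lambda^*T(|\gamma|-w^T\gamma)+\lambda^*(K-C_\alpha(\gamma)),
\]
and both terms are nonnegative. The first gives $\big|\gamma-|\gamma|w\big|^2=2|\gamma|(|\gamma|-w^T\gamma)\le Ce|\gamma|$. The second, with the identity
\[
C_\alpha(\gamma)=K|\gamma|/|\gamma^*|-\mu^T(\gamma-|\gamma|w),
\]
gives $\big||\gamma|-|\gamma^*|\big|\le C(e+\sqrt{e|\gamma|})$. Hence $|\gamma|\le C$ and $|\gamma-\gamma^*|\le C\sqrt e$.

For small $e$, $|\gamma|$ is bounded below. The left side of \eqref{eq:gap} is at most $K-C_\alpha(\gamma)\le Ce$, so $\big|\zeta+\mu^T\gamma-z_\alpha|\gamma|\big|\le C\sqrt e$. In particular $\zeta^*=z_\alpha|\gamma^*|-\mu^T\gamma^*$. Thus $|u-u^*|\le C\sqrt e$ whenever $e\le c$, which is (H2). The claim about (H5) follows from Remark \ref{rem:scale}. \qed

\end{document}
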